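# Identifying NIN-AND Trees from Pairwise Interactions without Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A NIN-AND tree records how the causes of an effect reinforce and undermine each other. Xiang, Li and Zhu reduced the identifiability of minimal trees from pairwise interactions to an exhaustive test, which they ran for up to 10 causes. Identifiability for any number of causes is equivalent to the known uniqueness of cotrees, usually proved by recursion on connected components. We give a direct proof for minimal trees with single-cause roots: one formula expresses the set of causes feeding each gate in terms of pairwise interactions. The proof uses no induction, connectivity or enumeration. We then deduce that the exhaustive test succeeds for every number $n \ge 2$ of causes.

## 1 Introduction

In a Bayes net, the conditional probability table of an effect grows exponentially with its number $n$ of causes. A non-impeding noisy-AND (NIN-AND) tree [7] replaces the table by $n$ probabilities and a tree topology. An expert may find the topology hard to describe, yet be able to say whether two given causes reinforce or undermine each other.

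Xiang, Li and Zhu [8] asked whether such answers determine a minimal tree with single-cause roots. Their Theorem 4 states that they do iff the algorithm IsPciIdentifiable($n$) returns true, and they found by computation that it does for $n = 3, \dots, 10$. For general $n$, a positive answer follows from the theory of cographs [2]. Our contribution is therefore a proof, and we do not claim the answer as new.

The proof rests on one rule. Given two causes that undermine each other, collect the causes that reinforce both, and then the causes that reinforce all of those. The second collection consists exactly of the causes feeding the gate where the original two meet. For a reinforcing pair, exchange the two interactions. Section 4 proves the rule and obtains identifiability from it. Section 5 derives Theorem 4 of [8] as stated there. No result from the literature is assumed.

## 2 Background

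We follow the model and conventions of [7, 8]. Let $X$ be a finite set of $n \ge 2$ binary causes of a binary effect $e$. Each cause $x$ is uncertain: the probability $P(e^+ \leftarrow x^+)$ that it produces $e$ by itself lies strictly between 0 and 1. Two causes *undermine* each other (*udm*) if together they produce $e$ with lower probability than each does alone. They *reinforce* each other (*rif*) if that probability is at least as high as each of the single-cause probabilities.

Causal events are combined by two types of gates. A *direct* gate multiplies success probabilities, and a *dual* gate multiplies failure probabilities. As in [8], every root is a single-cause event. Event labels and negation links are fixed by the gate types, so we omit them and merge each gate with its output event.

**Def. 1** *A **root-labeled NIN-AND tree** over $X$ is a finite tree whose links are all directed towards one node, the **leaf gate**. The nodes without inputs, called **roots**, are the causes in $X$. Every other node is a direct or dual gate with at least two inputs. The tree is **minimal** if no gate outputs to a gate of its own type.*

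Trees that differ only in the names of their gates are regarded as the same. When some causes are inactive, their roots are removed, gates left with no input are removed, and gates left with one input are bypassed. The remaining gates determine the probability of the effect.

**Def. 2** *A cause **feeds** a gate $g$ if its path to the leaf gate contains $g$. The set of such causes is denoted $X_g$. The **closest common gate** $ccg(x,y)$ of distinct causes $x$ and $y$ is the first gate shared by their paths.*

Thus $ccg(x,y) = g$ iff $x$ and $y$ feed $g$ through different inputs.

## 3 Interactions at Closest Common Gates

Denote the interaction between distinct causes $x$ and $y$ by $pci(x,y)$. The following observation is from [8], and we include its verification.

**Proposition 1** *If $ccg(x,y)$ is direct, then $pci(x,y) = udm$. If it is dual, then $pci(x,y) = rif$.*

Proof: When only $x$ and $y$ are active, the only remaining gate is $ccg(x,y)$. Let $p$ and $q$ be their single-cause probabilities. A direct gate yields $pq < \min(p,q)$, and a dual gate yields $1-(1-p)(1-q) \ge \max(p,q)$. $\square$

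Accordingly, we refer to the type of a gate as *udm* or *rif*. Next, a cause that does not feed a gate cannot distinguish among those that do.

**Proposition 2** *If $u, v \in X_g$ and $w \notin X_g$, then $pci(u,w) = pci(v,w)$.*

Proof: The path of $w$ meets the paths of $u$ and $v$ only after $g$, where these two coincide. Hence $ccg(u,w) = ccg(v,w)$. $\square$

## 4 Which Causes Feed a Gate?

The following definition refers only to $X$ and the function $pci$.

**Def. 3** *Fix distinct causes $x$ and $y$. Write $u \perp v$ if $u \ne v$ and $pci(u,v) \ne pci(x,y)$. Define*

$$Z = \{z \in X : z \perp x \text{ and } z \perp y\},$$

$$span(x,y) = \{w \in X : w \perp z \text{ for all } z \in Z\}.$$

Note that $span(x,y) = X$ when $Z$ is empty.

**Proposition 3** *In a minimal root-labeled NIN-AND tree, if $g = ccg(x,y)$, then*

$$X_g = span(x,y).$$

Proof: Each cause in $X_g$ enters $g$ through a different input from at least one of $x$ and $y$. Its interaction with that cause equals $pci(x,y)$, so it is not in $Z$. Hence every $z \in Z$ lies outside $X_g$, and by Proposition 2, $z \perp x$ implies $z \perp w$ for all $w \in X_g$. This gives $X_g \subseteq span(x,y)$.

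Conversely, let $w \in span(x,y)$. Then $w \notin Z$, since $w \perp w$ is false. Suppose $w \notin X_g$. Then $g$ is not the leaf gate, so it outputs to a gate $h$, whose type is different by minimality. The causes in $X_h \setminus X_g$ meet both $x$ and $y$ at $h$, so they belong to $Z$. Therefore $w \notin X_h$. As $h$ has a second input, we can pick $z \in X_h \setminus X_g$, and then $w \perp z$. Proposition 2, applied to $h$, turns this into $w \perp x$ and $w \perp y$. So $w \in Z$, a contradiction. $\square$

The main result follows.

**Theorem 1** *For any set $X$ of $n \ge 2$ causes, two minimal root-labeled NIN-AND trees over $X$ with the same function $pci$ are the same tree.*

Proof: Every gate has at least two inputs, so it is the ccg of some pair. By Propositions 1 and 3,

$$\{(X_g, \text{type of } g) : g \text{ a gate}\} = \{(span(x,y),\, pci(x,y)) : x \ne y\}.$$

The right side depends only on $pci$, and the left side determines the tree. Indeed, the sets $X_g$ grow strictly along each path, so distinct gates have distinct sets. The path of a cause $x$ then consists of the gates whose sets contain $x$, in order of increasing size. $\square$

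For example, let $c_1, c_2, c_3$ be the inputs of a direct gate $g$. Let $g$ and $c_4$ be the inputs of a dual gate $h$, and let $h$ and $c_5$ be the inputs of a direct leaf gate. The reinforcing pairs are $\{c_1,c_4\}$, $\{c_2,c_4\}$ and $\{c_3,c_4\}$. Each row below recovers one gate from these pairs, independently of the other rows.

| pair | $pci$ | $Z$ | span |
|---|---|---|---|
| $c_1, c_2$ | *udm* | $\{c_4\}$ | $\{c_1,c_2,c_3\}$ |
| $c_1, c_4$ | *rif* | $\{c_5\}$ | $\{c_1,c_2,c_3,c_4\}$ |
| $c_1, c_5$ | *udm* | $\emptyset$ | $X$ |

## 5 Can the Exhaustive Test Fail?

Identifiability is now proved. Since Theorem 4 of [8] is phrased in terms of an algorithm, we also determine what that algorithm returns.

A *reduced tree* is a tree as in Def. 1 with root labels and gate types erased. An *isomorphism* is a bijection of nodes that preserves directed links. The *branches* of a reduced tree are the subtrees ending at the inputs of its leaf gate, and a branch may be a single root. Three procedures of [8] are involved.

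- **IsIsomorphicTree** rejects two trees of unequal size and accepts two single nodes. Otherwise, it rejects if the numbers of branches differ. If they agree, it matches each branch of one tree to the first unmatched branch of the other that a recursive call accepts. It accepts iff all branches are matched.
- **EnumerateReducedTree** starts from the list $ST_2$, which holds the only reduced tree with two roots. At each gate of each tree in $ST_{i-1}$, it forms a candidate by adding a root input (Op1). If the gate has a root input, it forms another by replacing that root with a gate on two roots (Op2). A candidate enters $ST_i$ iff IsIsomorphicTree rejects it against every earlier entry.
- **IsPciIdentifiable($n$)** gives each entry of $ST_n$ alternating gate types and a root labeling. For each pair of distinct entries not skipped by two preliminary tests, it tries the other labelings of the second tree. It returns false if the two trees ever have the same set $Rif$ of reinforcing pairs, and true otherwise.

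The next proposition covers the enumeration results of [8]. Its proof condenses the inductions given there.

**Proposition 4** *For $n \ge 2$, the list $ST_n$ contains exactly one copy, up to isomorphism, of each reduced tree with $n$ roots.*

Proof: Two trees with gates are isomorphic iff each isomorphism class occurs equally often among their branches. If the recursive calls are correct, each match removes one branch of the same class from both sides, so the matching tests exactly this condition. By induction on size, IsIsomorphicTree is correct. Hence no two entries of $ST_n$ are isomorphic.

That every tree occurs is clear for $n=2$. Given a reduced tree $R$ with $n \ge 3$ roots, take a gate farthest from the leaf gate. All its inputs are roots. If it has at least three, delete one. If it has two, it is not the leaf gate, and we replace it and its inputs by a single root. By induction, the result has a copy in $ST_{n-1}$. From that copy, Op1 or Op2 produces a copy of $R$, as root inputs of the same gate are interchangeable. This candidate is kept unless a copy is already present. $\square$

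**Theorem 2** *Let $n \ge 2$. Let $T$ be a minimal NIN-AND tree with single-cause roots for a given set of $n$ causes, and let $Rif$ be its set of reinforcing pairs under some root labeling. Then both of the following hold.*

1. *$Rif$ identifies $T$ among all such trees, whether their leaf gates are direct or dual.*
2. *IsPciIdentifiable($n$) returns true.*

*In particular, the two statements are equivalent, which is Theorem 4 of [8].*

Proof: Pairs outside $Rif$ are undermining, so $Rif$ determines $pci$, and Theorem 1 gives statement 1. If the algorithm returned false, two distinct entries of $ST_n$ would have the same $Rif$ under some labelings. By Theorem 1 they would be isomorphic, contrary to Proposition 4. $\square$

## 6 Remarks

Elicitation by pairwise questions requires that the answers leave only one model. For minimal trees with single-cause roots, we derived this from the identity $X_g = span(x,y)$, which recovers the topology, the gate types and the root labeling together. We assumed that the answers come from some tree, and did not address which functions $pci$ do.

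In graph theory, a minimal root-labeled NIN-AND tree is a *cotree*, and its reinforcing pairs form a *cograph*. Theorem 1 is the uniqueness of the cotree, found in Corneil, Lerchs and Stewart Burlingham [2]. Böcker and Dress [1] proved uniqueness for any number of gate types. Section 4 only compares types for equality, so it proves that version unchanged. For NIN-AND trees, identification from pairwise interactions was taken further by Xiang and Truong [9]. We cite that work from memory and have not compared its proofs with ours.

The simplest earlier proof known to us is the standard one for cotrees. If the leaf gate is direct, the graph of undermining pairs is connected and the graph of reinforcing pairs is not. The reverse holds for a dual leaf gate, so the type of the leaf gate is determined. Applying the same fact within each branch shows that the branches are the components of the disconnected graph. One then restricts to each component and proceeds by induction.

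That proof is also short, and the gain here is in structure more than in length. Proposition 3 dispenses with the auxiliary graphs, the connectivity argument, the separate determination of the leaf type and the induction. It finds any gate without first finding another, and it uses minimality on just one link, the output of that gate.

Several ingredients have precedents. Hahn, Pouzet and Woodrow [3] also describe cotree nodes by pairs, using the least strong module containing the pair. That definition quantifies over subsets of vertices, whereas Def. 3 quantifies over single causes. The fact that a cause in $Z$ lies outside $X_g$ underlies the rooted triples used by Hellmuth et al. [4]. Taking common neighbors twice is the usual closure operation of orthogonality spaces (see [5]), whose connection with cographs goes back to Sumner [6]. Recovering a tree from its nested sets is standard. What this paper adds is the observation that the closure of a pair is exactly $X_g$, and the proof of uniqueness built on it. We do not know of an earlier proof along these lines.
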